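# Polynomial-Time Channel Codes for General Relayless Networks from Bitwise Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of channel codes for relayless networks with a general message access structure. The auxiliary sources are binary and mutually independent, and the terminals may query bitwise conditional marginals of these sources and their posteriors. If the sources and posteriors carry sublinear information across every time cut, their information-spectrum region is achieved with sparse matrices and polynomially many queries and operations. Neither stationarity nor ergodicity is needed. For uniform sources and an arbitrary channel, the same holds once each hash rate $r$ is raised to $r\ln(e/r)$. This function is optimal. There is a channel with conditional entropy rate $h$ on which no code exceeds rate $1-h\ln(e/h)$ if its decoder sees the output only through $2^{o(n)}$ soft-input queries of precision $2^{-o(n)}$. As an application, nonuniform polynomial-time codes without oracles achieve every rate below the single-message capacity of every finite-state channel, including decomposable and time-varying ones.

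## I. Introduction

This paper concerns efficient encoding and decoding for relayless networks whose channel is general in the sense of [3]. Muramatsu [1] showed that sparse matrices and constrained-random-number generators [2] achieve the capacity region of every such network. These generators sample a source conditioned on a linear number of parity constraints. Approximate algorithms for memoryless sources are mentioned in [1], but no tractable implementation is shown there to attain the region.

What can often be computed is the conditional distribution of one bit when no code is present, for example by the forward-backward algorithm [4]. We ask how much of the region can be reached with this ability alone. The contributions are as follows.

1. For independent sources, nothing is lost when the sources and their posteriors have sublinear memory (Theorem 1).
2. For uniform independent sources and an arbitrary channel, it suffices to replace each hash rate $r$ by $r\ln(e/r)$. This holds for every access structure and all decoding demands (Theorem 2).
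3. In the worst case, this loss is unavoidable for every code whose decoder makes subexponentially many queries of subexponential precision (Theorem 3). This includes sum-product decoders of that precision which treat the channel as one factor.
4. For one encoder and one message, every finite-state channel has nonuniform polynomial-time codes at all rates below capacity (Theorem 4). The capacity itself is uncomputable in general [18].

For stationary channels with finite input memory, concatenation [5] already gives efficient codes. Polar codes treat mixing and hidden Markov processes [6][7], deletion channels [8], and memoryless interference networks [9]. Within these classes they are faster than our codes. Computationally bounded adversaries are treated in [10]. To our knowledge, the hypothesis of Theorem 1 is new in this setting, as is the exact worst-case rate in Theorems 2 and 3.

Several ingredients are known. Successive decoding of interleaved layers appears in [11], and scrambling with short inner codes in [10]. Diagonal layering is due to [12], and our telescoping step resembles the shift argument of [13]. Averaging successive predictors is the online-to-batch conversion [14]. Marginal queries in a random order are used for sampling in [15]. We pass from source coding to channel coding as in [2][17]. The converse ends with a form of the area theorem [16].

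We use the notation of [1]. The sets $\mathcal S,\mathcal I,\mathcal J$ index the messages, encoders and decoders. Encoder $i$ has access to the messages $\mathcal S(i)$, and Decoder $j$ reproduces the messages $\mathcal D(j)$. A general channel is an arbitrary sequence $\{\mu_{Y^n_{\mathcal J}|X^n_{\mathcal I}}\}$ of conditional distributions. The spectral rates $\overline H(\boldsymbol Z|\boldsymbol V)$ and $\underline H(\boldsymbol Z|\boldsymbol V)$ are the limits superior and inferior in probability of $-\frac1n\log\mu(Z^n|V^n)$. We write $\log$ for the binary logarithm, $[n]=\{1,\dots,n\}$, and "whp" for "with probability tending to one."

## II. Marginal Queries and Sublinear Memory

Let $Z=Z^n_{\mathcal D}$ consist of one string in $\{0,1\}^n$ for each $s\in\mathcal D$, and let $V$ be a possibly constant observation. We call $a=(s,k)\in\mathcal D\times[n]$ a *site*.

**Definition 1.** A *query* to $(Z,V)$ consists of a site $a$ and a product weight $u(z)=\prod_{a'}u_{a'}(z_{a'})$ with nonnegative factors. When $V=v$, its answer is
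$$\frac{\sum_{z:z_a=1}u(z)\mu(z|v)}{\sum_z u(z)\mu(z|v)},$$
or $1/2$ if the denominator vanishes. It is a *pinning query* if $u$ is the indicator that certain sites take prescribed values. Queries have *precision* $\delta$ if independent noise, uniform on $[-\delta,\delta]$, is added to each answer.

**Definition 2.** Let $Z_{\le k}$ and $Z_{>k}$ be the bits with time index at most $k$ and above $k$. The pair $(Z,V)$ has *sublinear memory* if
$$\beta_n\equiv\max_k I(Z_{\le k};Z_{>k}|V)=o(n).$$

**Example 1 (Stationary processes).** Let $(Z,V)$ be the first $n$ letters of a stationary finite-alphabet process with block entropies $H_k$. Then $\beta_n\le\max_k(H_k+H_{n-k}-H_n)=o(n)$.

**Example 2 (Trellises).** Suppose that
$$\mu(z|v)\propto\sum_{\sigma}\prod_k\psi_{v,k}(\sigma_{k-1},z_k,\sigma_k),$$
with nonnegative factors and at most $K_n$ states $\sigma_k$. Then $\beta_n\le\log K_n$. Given the factors, a query costs $O(nK_n^2)$ operations [4]. This covers time-varying finite-state channels fed by hidden Markov sources. Deletions and boundedly many insertions per symbol are covered by including the number of emitted symbols in the state.

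For disjoint sets $\mathcal K,\mathcal K'$ of sites, let
$$\iota(\mathcal K|\mathcal K')\equiv-\log\mu(Z_{\mathcal K}|Z_{\mathcal K'},V).$$
This random variable is nonnegative and obeys the chain rule.

**Lemma 1.** For every conditional distribution $q$ and every $\gamma>0$,
$$\mathrm P\big(\iota(\mathcal K|\mathcal K')>-\log q(Z_{\mathcal K}|Z_{\mathcal K'},V)+\gamma\big)\le2^{-\gamma}.$$

*Proof.* The ratio $q/\mu$ has mean at most one. Apply Markov's inequality. ∎

**Lemma 2.** Split $[n]$ into consecutive intervals $\mathcal N_1,\dots,\mathcal N_B$, where $B(\beta_n+1)=o(n)$. Let $\mathcal D'\subset\mathcal D$ and $\mathcal D''=\mathcal D\setminus\mathcal D'$. For every $\varepsilon>0$, whp,
$$\sum_b\iota(\mathcal D'\times\mathcal N_b\,|\,\mathcal D''\times\mathcal N_b)\le n\big[\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol V,\boldsymbol Z_{\mathcal D''})+\varepsilon\big],\tag{1}$$
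$$\sum_b\iota\big(\mathcal D\times\mathcal N_b\,|\,\mathcal D\times([n]\setminus\mathcal N_b)\big)\ge n\big[\underline H(\boldsymbol Z_{\mathcal D}|\boldsymbol V)-\varepsilon\big].\tag{2}$$

*Proof.* Consider $\iota(\mathcal D\times\mathcal N_b|\cdot)$ conditioned on nothing, on the earlier intervals, and on all other intervals. Each of the two successive differences has mean at most $\beta_n$. By Lemma 1, its negative part has mean at most $\log e$. Its absolute value therefore has mean at most $\beta_n+4$.

After summation over $b$, the three quantities agree to within $o(n)$ in probability. The middle sum is $\iota(\mathcal D\times[n])$, which gives (2). For (1), we also use
$$\sum_b\iota(\mathcal D''\times\mathcal N_b)\ge\iota(\mathcal D''\times[n])-\log n,$$
which holds whp by Lemma 1. ∎

## III. Achievable Regions

Messages are independent and uniform on sets $\mathcal M_s^{(n)}$. A sequence of codes *achieves* $\{R_s\}$ if $\liminf_n\frac1n\log|\mathcal M_s^{(n)}|\ge R_s$ for every $s$ and the probability that some decoder errs tends to zero.

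Fix mutually independent sources $Z_s^n\in\{0,1\}^n$ and the joint distribution
$$\mu_{Y^n_{\mathcal J}|X^n_{\mathcal I}}\prod_{i\in\mathcal I}\mu_{X_i^n|Z^n_{\mathcal S(i)}}\prod_{s\in\mathcal S}\mu_{Z_s^n}.$$
For these sources, [1, Theorem 2] says that $\{R_s\}$ is achievable if the nonnegative numbers $R_s,r_s$ satisfy
$$R_s+r_s<\underline H(\boldsymbol Z_s),\tag{3}$$
$$\sum_{s\in\mathcal D'}r_s>\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D(j)\setminus\mathcal D'})\tag{4}$$
for all $s\in\mathcal S$, $j\in\mathcal J$ and nonempty $\mathcal D'\subset\mathcal D(j)$.

We call a sequence of codes *tractable* if each code is specified by polynomially many numbers and each terminal uses polynomially many queries and real arithmetic operations. Encoder $i$ may query $Z_s^n$ for $s\in\mathcal S(i)$, and it applies $\mu_{X_i^n|Z^n_{\mathcal S(i)}}$ once. Decoder $j$ sees its channel output only through queries to $(Z^n_{\mathcal D(j)},Y_j^n)$.

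**Theorem 1.** Assume that every $Z_s^n$ and every $(Z^n_{\mathcal D(j)},Y_j^n)$ has sublinear memory. If (3) and (4) hold, then tractable codes achieve $\{R_s\}$.

Define
$$\varphi(r)\equiv\int_0^1\min\{1,r/\tau\}\,d\tau,$$
so that $\varphi(r)=r\ln(e/r)$ for $0<r\le1$.

**Theorem 2.** Let every $Z_s^n$ be uniform on $\{0,1\}^n$, and let the channel be arbitrary. If (4) holds and
$$R_s+\varphi(r_s)<1\quad\text{for all }s\in\mathcal S,$$
then tractable codes achieve $\{R_s\}$.

The codes in both theorems use matrices with $O(\log n)$ nonzero entries per row and column. They make only pinning queries. Each decoder makes $O(n^2)$ queries and tolerates errors up to $1/n$ in the answers.

**Theorem 3.** For every $h\in(0,1)$, there is a point-to-point general channel with input alphabet $\{0,1\}^n$ and the following properties. For the uniform input $X^n=Z^n$, we have $\overline H(\boldsymbol Z|\boldsymbol Y)\le h$, so every rate below $1-h$ is achievable. Suppose that an arbitrary code achieves $R$ and that its decoder sees the output only through $T_n$ queries to $(Z^n,Y^n)$ of precision $\delta_n\in(0,1]$, where $\log(T_n/\delta_n)=o(n)$. Then
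$$R\le1-\varphi(h).$$

Thus $1-\varphi(h)$ is the exact worst-case rate at precision $1/n$. For $h=1/2$ it is about $0.153$, whereas unrestricted decoding approaches $0.5$.

A *finite-state channel* has fixed finite input, output and state alphabets, an arbitrary initial state distribution, and arbitrary kernels $W_{n,k}(y_{\mathcal J},\sigma'|x,\sigma)$ for $k\in[n]$.

**Theorem 4.** Suppose that one encoder sends one message to all decoders over a finite-state channel. Every rate below capacity is achieved by codes specified by polynomially many numbers, whose encoders and decoders use polynomially many arithmetic operations and no oracle.

**Remark 1.** Writing each symbol as $\nu$ bits and replacing $n$ by $\nu n$ covers larger source alphabets. The converse in [1] uses independent sources, so they suffice to describe the capacity region. The cost of a query depends on the sources chosen, however, and we make no claim for the dependent sources also allowed in [1].

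**Remark 2.** The degrees of our polynomials depend on the slack in the rate inequalities. The codes are nonuniform: we do not bound the time needed to find their descriptions. Theorem 3 is a query lower bound for a channel with exponentially long outputs. It does not apply to decoders that read those outputs directly.

## IV. Proof of the Converse

This section proves Theorem 3.

**The channel.** Draw $\alpha$ uniformly from $[h,1]$. Put each $k\in[n]$ into a set $\mathcal E$ independently with probability $\alpha$. Draw $M=\lceil2^{hn}\rceil$ independent uniform strings in $\{0,1\}^{\mathcal E}$, called *decoys*. On input $x$, the output consists of $\alpha$, $\mathcal E$, $x_{\mathcal E^c}$, and the multiset formed by $x_{\mathcal E}$ and the decoys.

Under a uniform input, the posterior is the empirical distribution of this multiset. Hence $\mu(Z^n|Y^n)\ge1/(M+1)$ and $\overline H(\boldsymbol Z|\boldsymbol Y)\le h$.

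Take a code achieving $R$. By fixing its randomness, we may assume that the encoder is deterministic. Let $X$ be the transmitted codeword and $\epsilon(\alpha)$ the error probability given $\alpha$. Fano's inequality gives $H(X)\ge nR-o(n)$. The estimates below are uniform in $\alpha$.

**Removing the codeword from the list.** Consider a second run of the decoder whose answers are computed from $x_{\mathcal E^c}$ and the decoys alone. Put $\kappa=\lceil nT_n/\delta_n\rceil$. Regard a weight $u$ as a function on $\{0,1\}^{\mathcal E}$, and define
$$\mathcal B_u=\{z:u(z)>0,\text{ and at most }\kappa\text{ decoys }z'\text{ have }u(z')\ge u(z)\}.$$
If $X_{\mathcal E}\notin\mathcal B_u$, then either $u(X_{\mathcal E})=0$ or the decoys have total weight at least $\kappa u(X_{\mathcal E})$. The two exact answers therefore differ by at most $1/\kappa$. The noisy answers can be coupled to differ with probability at most $1/(2\kappa\delta_n)$.

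Let $\mathcal B_1,\dots,\mathcal B_{T_n}$ be the sets belonging to the queries of the second run. Let $\mathcal B_{T_n+1}$ contain only the restriction to $\mathcal E$ of the codeword decoded in that run. Except with probability $1/n$, the runs agree until a query has $X_{\mathcal E}\in\mathcal B_u$, or until they end. Thus, given $\alpha$,
$$\mathrm P\Big(X_{\mathcal E}\notin\bigcup_g\mathcal B_g\Big)\le\epsilon(\alpha)+1/n.\tag{5}$$

**The sizes of these sets.** Each nonempty $\mathcal B_u$ has the form $\{z:u(z)\ge t\}$ with $t>0$ and contains at most $\kappa$ decoys. It is a halfspace of the cube, as we see by replacing zero factors with sufficiently small positive ones and taking logarithms. Singletons are also halfspaces.

The cube has at most $2^{n^2+1}$ halfspaces [20]. Put $\gamma=\log(2\kappa+16n^2)=o(n)$. A set with more than $2^{|\mathcal E|-hn+\gamma}$ points contains more than $2\kappa+16n^2$ decoys on average. By the Chernoff bound, it contains at most $\kappa$ with probability at most $e^{-2n^2}$. Hence, whp, every nonempty $\mathcal B_g$ satisfies
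$$\log|\mathcal B_g|\le(|\mathcal E|-hn)^++\gamma.\tag{6}$$

**An entropy bound.** Fix $\alpha$. Let $G$ be the least index $g$ such that $X_{\mathcal E}\in\mathcal B_g$ and (6) holds, and let $G=0$ if there is none. Let $\Omega$ consist of $\mathcal E$, $X_{\mathcal E^c}$, the decoys, and the noise and coins of the second run. Then $\Omega$ determines every $\mathcal B_g$, and it is conditionally independent of $X$ given $(\mathcal E,X_{\mathcal E^c})$. We have
$$\mathrm E_{(\omega,g)}\sum_{k\in\mathcal E}H(X_k|\Omega=\omega,G=g)\le n\big[\alpha-h+\epsilon(\alpha)+o(1)\big],\tag{7}$$
where we use (5), (6), Lemma 7 of Appendix B, and $\mathrm E(|\mathcal E|-hn)^+\le(\alpha-h)n+\sqrt n$.

For $\alpha'\in[0,1]$, let $F(\alpha')=\frac1nH(X_{\mathcal E^c}|\mathcal E)$, evaluated at erasure probability $\alpha'$. For $\alpha'<\alpha$, select each element of $\mathcal E$ independently with probability $1-\alpha'/\alpha$ to form a set $\mathcal K$. Then
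$$n[F(\alpha')-F(\alpha)]=H(X_{\mathcal K}|\mathcal K,\Omega)\le\log(T_n+2)+H(X_{\mathcal K}|\mathcal K,\Omega,G).$$
Subadditivity and (7) give
$$F(\alpha')-F(\alpha)\le(\alpha-\alpha')\Big(1-\frac h\alpha\Big)+\epsilon(\alpha)+o(1).\tag{8}$$

Fix an integer $K$ and put $\Delta=(1-h)/K$. The average error tends to zero. We can therefore choose $\alpha_0\in[h,h+\Delta)$, depending on $n$, so that the points $\alpha_i=\alpha_0+i\Delta$ satisfy $\sum_{i<K}\epsilon(\alpha_i)\to0$. Apply (8) along $0,\alpha_0,\dots,\alpha_{K-1}$ and use $F(\alpha_{K-1})\le1-\alpha_{K-1}$. This yields
$$\frac{H(X)}n=F(0)\le\int_h^1\Big(1-\frac h\alpha\Big)d\alpha+2\Delta+o(1).$$
The integral equals $1-\varphi(h)$. Letting $n\to\infty$ and then $K\to\infty$ proves the theorem. ∎

## V. Construction of Channel Codes

We describe Code 1 for Theorem 1 and Code 2 for Theorem 2. The constants $\varepsilon,w,L,C$ and $\eta\le1/4$, and an integer $B\le\log n$, are chosen in Section VI.

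### A. Layout

Put $\lambda=\lceil(C\log n)/B\rceil$. Append to each source $O(\log n)$ independent fair bits that the channel ignores. This changes none of the hypotheses, and it lets us assume that $n=Bwm$ and $m=N\lambda$ for integers $m,N$.

Split $[n]$ into equal consecutive *segments* $\mathcal N_1,\dots,\mathcal N_B$. Independently for each $(s,b)$, order the sites of $\{s\}\times\mathcal N_b$ uniformly at random. Cut this ordering into $w$ *pieces* of $m$ sites, and cut each piece into $N$ *groups* of $\lambda$ sites. Let $\mathcal P_{s,b}(p)$ be the union of the first $p$ pieces. It is empty for $p\le0$ and contains all pieces for $p\ge w$.

Give the segments independent offsets $o_b$, uniform on $\{0,\dots,L-1\}$ and common to all messages. *Layer* $t$ of Message $s$ consists of piece $t-o_b$ of every segment with $t-o_b\in[w]$. The $k$th *cell* of a layer is the union of the $k$th groups of its pieces. A cell has at most $B\lambda\le(C+1)\log n$ sites.

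Order the sites of a message by layer, then by cell, then by segment, and then by the random ordering. Let $\mathcal C^-$ denote the sites preceding a cell $\mathcal C$.

### B. Encoders

A cell may carry a matrix $f_{\mathcal C}$, with a uniformly drawn public vector $c_{\mathcal C}$, and a matrix $g_{\mathcal C}$. The message is cut into parts $\boldsymbol m_{\mathcal C}$, with one bit for each row of $g_{\mathcal C}$.

*Code 1.* Put $\Lambda=n/(LN)=B\lambda w/L$ and $L^*=L-|\mathcal S|w$.

- The bits in layers $t<w$ are drawn once from the source and made public.
- In layers $w\le t\le L$, the matrix $f_{\mathcal C}$ has $\lceil r_s\Lambda\rceil$ rows.
- In layers $w\le t\le L^*$, the matrix $g_{\mathcal C}$ has $\lceil(R_s+\varepsilon)\Lambda\rceil$ rows.

All matrix entries are independent fair bits.

*Code 2.* Here $B=L=1$. For each cell, draw a uniform invertible $\lambda\times\lambda$ binary matrix. In layer $t$, its first $d_{s,t}$ rows form $f_{\mathcal C}$ and the others form $g_{\mathcal C}$, where
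$$d_{s,1}=\lambda,\qquad d_{s,p+1}=\min\{\lambda,\lceil\lambda(r_sw/p+2\varepsilon)\rceil\}\quad(1\le p<w).$$

In both codes, the encoder visits the cells in order. It draws each cell not already fixed with probability proportional to
$$\mu(z_{\mathcal C}|z_{\mathcal C^-})\,\mathbf 1\{f_{\mathcal C}z_{\mathcal C}=c_{\mathcal C},\ g_{\mathcal C}z_{\mathcal C}=\boldsymbol m_{\mathcal C}\},\tag{9}$$
and it declares an error if the total mass is zero. This is a constrained-random-number generator on $O(\log n)$ bits, so it needs only polynomially many pinning queries. Encoders sharing a message use the same random numbers for it.

### C. Decoders

Fix Decoder $j$, and write $\mathcal D=\mathcal D(j)$ and $V=Y_j^n$. For a set $\mathcal K$ of known sites, define the smoothed marginal
$$\tilde\mu_a(x|\mathcal K)=\eta+(1-2\eta)\,\mu(Z_a=x|z_{\mathcal K},v).$$
It satisfies
$$0\le-\log\tilde\mu_a(x|\mathcal K)\le\min\{\log(1/\eta),\ -\log\mu(Z_a=x|z_{\mathcal K},v)+4\eta\}.\tag{10}$$

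Let $a_1,a_2,\dots$ be the ordering of $\{s\}\times\mathcal N_b$, let $0\le p'<p<w$, and let $\mathcal K$ consist of sites of other messages. For $a$ in piece $p+1$, define the *predictor*
$$q_a=\frac1{(p-p')m}\sum_{i=p'm}^{pm-1}\tilde\mu_a(\,\cdot\,|\mathcal K\cup\{a_1,\dots,a_i\}).\tag{11}$$
The *loss* of a word $x$ is $-\sum_a\log q_a(x_a)$.

The decoder is in *state* $\boldsymbol t=\{t_s\}_{s\in\mathcal D}$ when it knows the first $t_s$ layers of each Message $s$. The state determines a set $\mathcal D'$ and predictors on layer $t_s+1$ for each $s\in\mathcal D'$. Fix an order on $\mathcal S$, and write $\mathcal D''=\mathcal D\setminus\mathcal D'$.

*Code 1.* Start with $t_s=w-1$, and stop when $\min_st_s\ge L^*$. In any other state, sort the $t_s$ increasingly. Let $\mathcal D'$ consist of the messages before the first gap of size at least $w$, or of all messages if there is no such gap. Then $t_s<L$ for every $s\in\mathcal D'$.

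In segment $b$, put $p_s=t_s-o_b$. If $p_s=0$, use the uniform predictor. If $1\le p_s<w$, use (11) with $p=p_s$, $p'=p_s-1$ and
$$\mathcal K=(\mathcal D''\times\mathcal N_b)\cup\bigcup_{s'\in\mathcal D':s'<s}\mathcal P_{s',b}(p_{s'})\cup\bigcup_{s'\in\mathcal D':s'>s}\mathcal P_{s',b}(p_{s'}-1).\tag{12}$$
The gap guarantees that $\mathcal D''\times\mathcal N_b$ is known.

*Code 2.* Start with $t_s=1$. Put $\mathcal D'=\{s:t_s<w\}$, and stop when this set is empty. Use (11) with $p=t_s$, $p'=0$ and
$$\mathcal K=(\mathcal D''\times[n])\cup\bigcup_{s'\in\mathcal D':s'<s}\mathcal P_{s',1}(t_{s'}).\tag{13}$$

Both decoders repeat the following steps.

1. For each $s\in\mathcal D'$ and each cell $\mathcal C$ of layer $t_s+1$, search for a word $x$ with $f_{\mathcal C}x=c_{\mathcal C}$ and loss at most $d-4\log n$, where $d$ is the number of rows of $f_{\mathcal C}$. In Code 2, omit the loss test if $d=\lambda$.
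2. If the search succeeds in every cell for some $s$, accept those words and increase that $t_s$ by one. Otherwise declare an error.

On stopping, the decoder applies the matrices $g_{\mathcal C}$. There are boundedly many states, so it uses $O(n^2)$ queries and polynomially many operations.

## VI. Proof of Theorems 1 and 2

Let $\mathsf Q$ denote the experiment of Section V with uniform messages. In a second experiment $\mathsf P$, the sources are drawn from $\prod_s\mu_{Z_s^n}$ independently of the layout and matrices, and we set $c_{\mathcal C}=f_{\mathcal C}Z_{\mathcal C}$ and $\boldsymbol m_{\mathcal C}=g_{\mathcal C}Z_{\mathcal C}$.

We show that decoding succeeds whp under $\mathsf P$ and that $\|\mathsf P-\mathsf Q\|_{\rm TV}\to0$. Under $\mathsf Q$, the layout, matrices, public data and random numbers used in (9) are independent of the messages. Averaging then gives a fixed choice of them with vanishing error.

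Put $\zeta=2\eta^2/\log^2(1/\eta)$. By Appendix A, each sum of at most $k$ losses considered below deviates by $\eta k$ in a given direction with probability at most $e^{-\zeta k}$. We always take $C$ so large that $e^{-\zeta B\lambda}\le n^{-3}$.

### A. Lemmas for the decoders

**Lemma 3.** Fix the source values, the observation and the set $\mathcal K$ in (11). Let $\mathcal T=\mathcal P_{s,b}(p)\setminus\mathcal P_{s,b}(p')$. For large $n$, with probability at least $1-n^{-3}$ over the ordering, the average loss of the true bits in piece $p+1$ is at most
$$\frac{\iota(\mathcal T\,|\,\mathcal K\cup\mathcal P_{s,b}(p'))}{|\mathcal T|}+6\eta.$$

*Proof.* For $p'm\le i<pm$, put $\ell_i(a)=-\log\tilde\mu_a(z_a|\mathcal K\cup\{a_1,\dots,a_i\})$. Let $\bar\ell_i$ be its average over the remaining sites of the segment. Given $a_1,\dots,a_i$, the site $a_{i+1}$ is uniform on these sites. Hence, except with probability $e^{-\zeta m}$,
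$$\sum_i\bar\ell_i\le\sum_i\ell_i(a_{i+1})+\eta|\mathcal T|\le\iota(\mathcal T|\mathcal K\cup\mathcal P_{s,b}(p'))+5\eta|\mathcal T|,$$
where the second inequality uses (10) and the chain rule.

Under the same conditioning, piece $p+1$ is a uniform $m$-subset of the remaining sites. Its average of $\ell_i$ is thus at most $\bar\ell_i+\eta$, except with probability $e^{-\zeta m}$. Convexity of $-\log$ gives the claim. The total failure probability is at most $(n+1)e^{-\zeta m}$, and $m\ge\sqrt n$ for large $n$. ∎

Let $\mathcal L_s(\boldsymbol t)$ be the total loss of the true bits in layer $t_s+1$, with predictors computed exactly from the true bits.

**Lemma 4.** Under $\mathsf P$, the following implication holds whp, even with answer errors up to $1/n$. Suppose that every nonterminal state has an $s\in\mathcal D'$ for which either the loss test is omitted or
$$\mathcal L_s(\boldsymbol t)/N+\eta B\lambda\le d-5\log n.\tag{14}$$
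Then the decoder is correct.

*Proof.* Predictors are bounded below by $\eta$, and cells have $O(\log n)$ sites. The answer errors therefore change the loss of any word by at most one for large $n$.

Fix a state and a cell. At most $2^{d+1}n^{-4}$ words have exact loss at most $d-4\log n+1$, and this set does not depend on the matrices. Each wrong word has the same image under $f_{\mathcal C}$ as the true word with probability at most $2^{-d}$. A union bound over the $O(n)$ pairs of states and cells shows that whp no wrong word is accepted.

Next condition on the sources, the observation, the offsets, the orderings of other messages and earlier pieces, and the sets forming the pieces of layer $t_s+1$. The predictors are now fixed, and each cell consists of independent uniform $\lambda$-subsets of these pieces. Its true loss is at most $\mathcal L_s(\boldsymbol t)/N+\eta B\lambda$, except with probability $n^{-3}$. After another union bound, (14) implies that every cell of that layer passes. The decoder therefore advances from every nonterminal state. ∎

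### B. Proof of Theorem 2

Choose $\varepsilon>0$ with $R_s+\varphi(r_s)+4\varepsilon<1$ for all $s$. Take $w\ge1/\varepsilon$, $\eta=\varepsilon/7$, and $C$ so large that $\varepsilon\lambda\ge5\log n$. The sources are uniform and the matrices are invertible, so $\mathsf P=\mathsf Q$. Moreover,
$$\frac1{w\lambda}\sum_{t=1}^wd_{s,t}\le\frac1w+\frac1w\sum_{p=1}^{w-1}\min\Big\{1,\frac{r_sw}p\Big\}+2\varepsilon+\frac1\lambda\le\varphi(r_s)+3\varepsilon+o(1).$$
Thus the message rates are at least $R_s$ for large $n$.

Fix a nonterminal state, and let $\mathcal K_s$ be the set (13). The chain rule and (4) give, whp,
$$\sum_{s\in\mathcal D'}\iota(\mathcal P_{s,1}(t_s)|\mathcal K_s)\le\iota(\mathcal D'\times[n]\,|\,\mathcal D''\times[n])\le n\sum_{s\in\mathcal D'}r_s.$$
For some $s$, the corresponding term is at most $nr_s$. Lemma 3, applied to every $s\in\mathcal D'$, shows that this $s$ whp satisfies
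$$\mathcal L_s(\boldsymbol t)/N+\eta\lambda\le\lambda(r_sw/t_s+\varepsilon).$$
Either $d=\lambda$, or this bound is at most $d-\varepsilon\lambda$ and (14) holds. There are boundedly many states and decoders, so Lemma 4 completes the proof. ∎

### C. Proof of Theorem 1

Choose $\varepsilon>0$ so that (3) holds with $r_s+8\varepsilon$ and (4) holds with $r_s-8\varepsilon$ in place of $r_s$. Take
$$w\ge(|\mathcal S|+2)/\varepsilon,\qquad L\ge(|\mathcal S|+1)w/\varepsilon,\qquad\eta=\varepsilon/(7|\mathcal S|L),$$
and take $C$ so large that $\varepsilon\Lambda\ge3\log n$. Let $B\to\infty$ slowly enough that Lemma 2 applies to every source and posterior. These choices give $7\eta B\lambda\le\varepsilon\Lambda$. The rate of Message $s$ is at least $(1-\varepsilon)(R_s+\varepsilon)\ge R_s$.

**Lemma 5.** Under $\mathsf P$, whp every cell of Message $s$ in a layer $w\le t\le L$ satisfies
$$-\log\mu(Z_{\mathcal C}|Z_{\mathcal C^-})\ge\Lambda[\underline H(\boldsymbol Z_s)-4\varepsilon].\tag{15}$$

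*Proof.* Here $\iota$ and $\tilde\mu$ refer to $Z_s^n$ with no observation. Let $U_{b,p}$ be the value of $\iota$ for piece $p$ of segment $b$, conditioned on the earlier pieces of that segment and on all other segments. By Lemma 1, whp every $U_{b,p}$ is at most $2m$.

Fix the source values and offsets, and reveal the sites in the encoder's order. At a step in piece $p$ of segment $b$, let $\ell(a)$ be the smoothed loss of site $a$ given the revealed sites. Let $\bar\ell$ be its average over the unrevealed sites of that segment. The next site is uniform among them. By (10) and martingale concentration, whp every cell satisfies
$$\iota(\mathcal C|\mathcal C^-)\ge\sum_{\text{steps in }\mathcal C}\bar\ell-5\eta B\lambda.$$

If $p<w$, then piece $p+1$ is a uniform $m$-subset of the unrevealed sites of its segment. Hence, whp at every such step,
$$m\bar\ell\ge\sum_{a\in\text{piece }p+1}\ell(a)-\eta m\ge U_{b,p+1}-3\log n-\eta m.$$
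The second inequality is Lemma 1, applied for a fixed layout to the product of the smoothed marginals. It applies because every revealed site lies in the conditioning set of $U_{b,p+1}$. Since $\lambda/m=1/N$, every cell of layer $t$ satisfies
$$\iota(\mathcal C|\mathcal C^-)\ge\frac1N\sum_{b:\,1\le t-o_b<w}U_{b,t-o_b+1}-7\eta B\lambda.\tag{16}$$

Now condition on the source values and orderings. The contributions of different $b$ in (16) are independent and lie in $[0,2m]$. For $w\le t\le L$, their total has mean
$$\frac1L\sum_b\sum_{p=2}^wU_{b,p}\ge\frac nL\Big[\underline H(\boldsymbol Z_s)-\varepsilon-\frac2w\Big],$$
where the inequality holds whp by (2). Since $m\le n/B$ and $B\to\infty$, Hoeffding's inequality puts the total within $\varepsilon n/L$ of its mean whp. Substitution in (16) proves (15). ∎

**Lemma 6.** For Code 1, $\|\mathsf P-\mathsf Q\|_{\rm TV}\to0$.

*Proof.* Given the layout, the variables of different messages are independent in both experiments. The channel acts identically in both. It therefore suffices to treat one message.

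Let $A_{\mathcal C}$ stack $f_{\mathcal C}$ and $g_{\mathcal C}$, and let $k_{\mathcal C}$ be its number of rows. By (9), on the support of $\mathsf P$,
$$\rho\equiv\frac{d\mathsf P}{d\mathsf Q}=\prod_{\mathcal C}2^{k_{\mathcal C}}\sum_{x:A_{\mathcal C}x=A_{\mathcal C}z_{\mathcal C}}\mu(x|z_{\mathcal C^-}),$$
where the product is over layers $w$ to $L$. Let $\mathcal G$ be the event in Lemma 5. It depends only on the source and layout, and on it $2^{k_{\mathcal C}}\mu(z_{\mathcal C}|z_{\mathcal C^-})\le n^{-3}$.

Average over the independent matrices. Each $x\ne z_{\mathcal C}$ enters the sum with probability $2^{-k_{\mathcal C}}$, so
$$\mathrm E_{\mathsf P}[\rho\mathbf 1_{\mathcal G}]\le(1+n^{-3})^{LN}=1+o(1).$$
It follows that
$$\mathrm E_{\mathsf Q}(\rho\mathbf 1_{\mathcal G}-1)^2=\mathrm E_{\mathsf P}[\rho\mathbf 1_{\mathcal G}]-2\mathsf P(\mathcal G)+1\to0.$$
Together with $\mathsf P(\mathcal G)\to1$, this proves the lemma. ∎

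It remains to verify (14). Fix a decoder and a nonterminal state, and define
$$\Psi_b(o)=\iota\Big(\bigcup_{s\in\mathcal D'}\mathcal P_{s,b}(t_s-o)\ \Big|\ \mathcal D''\times\mathcal N_b\Big),\qquad I_b=\iota(\mathcal D'\times\mathcal N_b\,|\,\mathcal D''\times\mathcal N_b).$$
The function $\Psi_b$ is nonincreasing and takes values in $[0,I_b]$. The conditioning sets (12) are those of a chain-rule expansion of $\Psi_b(o_b)-\Psi_b(o_b+1)$. Lemma 3 therefore gives, whp,
$$\sum_{s\in\mathcal D'}\mathcal L_s(\boldsymbol t)\le\sum_b\xi_b+6\eta|\mathcal S|Bm,$$
where
$$\xi_b=\Psi_b(o_b)-\Psi_b(o_b+1)+m\,|\{s\in\mathcal D':t_s=o_b\}|.$$
The last term accounts for the uniform predictors.

Condition on the sources, the output and the orderings. The $\xi_b$ are then independent, and averaging over $o_b$ telescopes:
$$\mathrm E\,\xi_b\le(I_b+|\mathcal S|m)/L.$$
By Lemma 1, whp every $I_b\le2|\mathcal S|n/B$, and then $0\le\xi_b\le3|\mathcal S|n/B$. Hoeffding's inequality puts $\sum_b\xi_b$ within $\varepsilon n/L$ of its mean whp. Using (1) and the choices of $w$ and $\eta$, we obtain
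$$\sum_{s\in\mathcal D'}\mathcal L_s(\boldsymbol t)\le\frac nL\big[\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D''})+4\varepsilon\big]\le\frac nL\sum_{s\in\mathcal D'}(r_s-4\varepsilon).$$
Hence some $s\in\mathcal D'$ satisfies
$$\mathcal L_s(\boldsymbol t)/N+\eta B\lambda\le\Lambda(r_s-3\varepsilon)\le d-9\log n.$$
A union bound over states and decoders, followed by Lemmas 4 and 6, completes the proof. ∎

## VII. Proof of Theorem 4

Take deterministic codes achieving $R>0$, and fix $0<\varepsilon<R/5$. We derive from them a source to which Theorem 1 and Example 2 apply.

Split $[n]$ into blocks of length $l=\lceil C'\log n\rceil$, with the last block possibly shorter. For a block input $x$, let $A_x$ be the state transition matrix across the block. For $e=(j,\sigma,\sigma')$, let $W_{x,e}$ be the distribution of Decoder $j$'s block output given $x$ and the boundary states $\sigma,\sigma'$. Define it arbitrarily when $A_x(\sigma,\sigma')=0$.

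For a set $\Gamma$ of block inputs, put
$$\operatorname{rad}_e(\Gamma)=\min_Q\max_{x\in\Gamma}D(W_{x,e}\|Q).$$
Let $I_e(\Gamma)$ be the mutual information of $W_{\cdot,e}$ under the uniform input on $\Gamma$. Both quantities are at most $l\log|\mathcal Y_j|$.

**Partitioning the block inputs.** Every nonempty set has a subset $\Gamma$, of relative size bounded below independently of $n$, such that
$$\operatorname{rad}_e(\Gamma)\le I_e(\Gamma)+\varepsilon l\quad\text{for all }e.\tag{17}$$
Indeed, suppose that (17) fails for $e$. Retain the inputs whose divergence from the average output is at most $I_e(\Gamma)+\varepsilon l/2$. Markov's inequality shows that a constant fraction remains. This step lowers $\operatorname{rad}_e$ by at least $\varepsilon l/2$ and raises no radius, so it can occur only boundedly often.

First group the block inputs by rounding the entries of $A_x$ to multiples of $n^{-2}$. Repeated removal of the subsets above splits each group into $O(l)$ classes satisfying (17). For large $C'$, each block has at most $2^{\varepsilon l}$ classes.

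**Selecting one sequence of classes.** Let $\boldsymbol\Gamma=(\Gamma_i)$ be the class sequence of the codeword, and let $\boldsymbol\sigma$ be the sequence of boundary states. The pair takes at most $2^{\varepsilon n+o(n)}$ values. Put $e_i=(j,\sigma_{i-1},\sigma_i)$. Let $Q_i$ be the equal mixture of the uniform distribution and a minimizer for $\operatorname{rad}_{e_i}(\Gamma_i)$, and define
$$S_j=\sum_i\log\frac{W_{X_i,e_i}(Y_{j,i})}{Q_i(Y_{j,i})}.$$
Given the codeword and $\boldsymbol\sigma$, the terms are independent, with means at most $\operatorname{rad}_{e_i}(\Gamma_i)+1$ and variances $O(l^2)$.

For each $(\boldsymbol\Gamma,\boldsymbol\sigma)$, the decoding regions have total mass at most one under $\prod_iQ_i$. Hence
$$\mathrm P\big(\text{Decoder }j\text{ is correct},\ S_j\le n(R-2\varepsilon)\big)\le\frac{2^{n(R-2\varepsilon)}\,2^{\varepsilon n+o(n)}}{|\mathcal M^{(n)}|}\to0.$$
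By Chebyshev's inequality, whp,
$$\sum_i\operatorname{rad}_{e_i}(\Gamma_i)\ge n(R-3\varepsilon)\quad\text{for every }j.\tag{18}$$
Fix a codeword $x^*$ for which (18) holds whp over $\boldsymbol\sigma$, and keep its class sequence.

**The new source.** Draw the input blocks $X_i$ independently and uniformly from $\Gamma_i$. By the rounding of $A_x$, the law of $(X,\boldsymbol\sigma)$ is within $O(1/n)$ in total variation of the law in which $\boldsymbol\sigma$ is generated by $x^*$ independently of $X$.

Under the latter law, let $q_i$ be the posterior of $X_i$ given its block output and boundary states. Given $\boldsymbol\sigma$, the variables $-\log q_i(X_i)$ are independent, with means $\log|\Gamma_i|-I_{e_i}(\Gamma_i)$ and variances $O(l^2)$. Apply Chebyshev's inequality, (17) and (18), and return to the true law. Lemma 1, with $q$ the uniform mixture of $\prod_iq_i$ over the $2^{o(n)}$ state sequences, then gives, whp,
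$$-\log\mu(X|Y_j^n)\le\sum_i\log|\Gamma_i|-n(R-5\varepsilon).$$

Put $\nu=\lceil\log|\mathcal X|\rceil$. Form a string $Z$ of length $2\nu n$ from the binary expansion of $X$, followed by $\lfloor\nu n-\sum_i\log|\Gamma_i|\rfloor$ independent fair bits and then zeros. Per source bit,
$$\underline H(\boldsymbol Z)=\frac12,\qquad\overline H(\boldsymbol Z|\boldsymbol Y_j)\le\frac12-\frac{R-5\varepsilon}{2\nu}.$$
The source and its posteriors are trellises whose state consists of the channel state and the current block prefix. There are polynomially many states. By Example 2, their memory is sublinear and their queries take polynomial time.

Theorem 1 now achieves every rate below $R-5\varepsilon$ per channel use. Since $R$ was any achievable rate and $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix

### A. Concentration inequalities

Let $k$ random variables take values in $[0,c]$. Their sum exceeds the sum of their conditional means given the past by more than $\tau$ with probability at most $\exp(-2\tau^2/(kc^2))$. The same bound holds for the lower tail. It also holds about the unconditional mean for a union of independent samples drawn without replacement [19].

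### B. Marginal entropies in a halfspace

**Lemma 7.** Let $X$ be supported on a halfspace $\mathcal B$ of a binary cube of dimension at most $n$. Then
$$\sum_kH(X_k)\le\log|\mathcal B|+O(n^{3/4}),$$
with an absolute constant.

*Proof.* After complementing coordinates, write $\mathcal B=\{x:\sum_k\theta_kx_k\le t\}$ with all $\theta_k\ge0$. Put $\beta=n^{-1/2}$. Let $X'$ have independent coordinates with $\mathrm P(X'_k=1)=(1-\beta)\mathrm P(X_k=1)$.

Since $\mathrm E\sum_k\theta_kX'_k\le(1-\beta)t$, Markov's inequality gives $\mathrm P(X'\in\mathcal B)\ge\beta$. This is also true when $t=0$. Concavity of entropy gives $H(X')\ge\sum_kH(X_k)-\beta n$.

The variance of $-\log\mu_{X'}(X')$ is $O(n)$. By Chebyshev's inequality, this variable is at least $H(X')-O(\sqrt{n/\beta})$, except with probability $\beta/2$. Therefore
$$|\mathcal B|\ge\frac\beta2\,2^{H(X')-O(\sqrt{n/\beta})},$$
which proves the lemma. ∎

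## References

[1] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv preprint, June 2022.

[2] J. Muramatsu, "Channel coding and lossy source coding using a generator of constrained random numbers," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] L. Bahl, J. Cocke, F. Jelinek, and J. Raviv, "Optimal decoding of linear codes for minimizing symbol error rate," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[5] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[6] E. Şaşoğlu and I. Tal, "Polar coding for processes with memory," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] B. Shuval and I. Tal, "Universal polarization for processes with memory," *Proc. ISIT*, 2019.

[8] I. Tal, H. D. Pfister, A. Fazeli, and A. Vardy, "Polar codes for the deletion channel: Weak and strong polarization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

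[9] L. Wang and E. Şaşoğlu, "Polar coding for interference networks," *Proc. ISIT*, 2014.

[10] V. Guruswami and A. Smith, "Optimal rate code constructions for computationally simple channels," *J. ACM*, vol. 63, 2016.

[11] J. B. Soriaga, H. D. Pfister, and P. H. Siegel, "Determining and approaching achievable rates of binary intersymbol interference channels using multistage decoding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

[13] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," *Proc. ITW*, 2012.

[14] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

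[15] N. Anari, R. Gao, and A. Rubinstein, "Parallel sampling via counting," *Proc. STOC*, 2024.

[16] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[17] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[20] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.
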